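# Trading Samples for Bits in Privacy Preserving Detection of Path Bias Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Watson, Mediratta, Elahi and Sarkar detect path bias attacks in Tor from noisy, secret-shared counts of binned exits. Their sample size bound grows with the bin size and with the spread of bandwidths in a bin. We keep their model of independent circuits and honest middle relays and give a better bound. Provided reports may have Ω(log² n) bits for n circuits, our bound at equal report size is never worse by more than a constant factor, and for skewed bandwidths it can be polynomially better. We also prove a lower bound on report size for every one-round scheme in which each circuit adds an element of a finite abelian group. Take any bandwidth distribution with no dominant exit, and any attack thresholds that are a constant factor above the limit of private detectability. Our two bounds on report size then agree up to a constant factor and O(log² n) bits when the error probability β is fixed. For general β the factor is O(log log(1/β)). Constants are not optimized.

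**Keywords:** differential privacy, outlier detection, secure aggregation, sample complexity

## 1 Introduction

A malicious Tor guard can drop circuits until its client picks an exit run by the same attacker. Watson et al. [21] showed that middle relays can expose this *path bias* (PB) attack without revealing individual circuits. The relays count circuits per bin of exits, add noise, and combine the counts by secret sharing.

Their main result [21, Theorem 8] concerns an exit of probability $p_x$ whose traffic the attacker raises by a factor $1+\phi$. To detect this with error probability $\beta$, while hiding any $k$ circuits with $\epsilon$-differential privacy, it suffices to observe

$$n\ \ge\ \frac{48\,m(1+\gamma+\eta)\ln(2/\beta)}{\phi^2p_x}+\frac{(24+4k/\epsilon)\ln(1/\beta)}{\phi p_x} \tag{1}$$

circuits. Here $m$ bounds the size of a bin, and $\gamma,\eta$ bound the spread of bandwidths in it. Larger bins shorten the relays' reports but require more data. We ask for the best exchange between these two costs.

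**Our Contributions.** Write $L=\ln(1/\beta)$, and let $\log$ have base two. Suppose exit $x$ normally carries $E_x=np_x\le n/2$ circuits, and that an excess of $\Delta_x$ must be detected. We show that the report size is governed by

$$\Psi\ =\ L\sum_x\frac{E_x}{\Delta_x^2}\,\log\Delta_x . \tag{2}$$

Our algorithms require $\Delta_x\ge C_0(\sqrt{E_xL}+L+kL/\epsilon)$ for a universal constant $C_0$. For $\epsilon\le1$, every private test requires this up to the value of the constant.

1. *A better sample size (Section 5).* A scheme with fixed public bins needs $O(\Psi+\log^2n)$ bits. Suppose $d$ exits are monitored, with smallest probability $p_{\min}$ and harmonic mean probability $\bar p$. At the report size of [21], provided this is at least a constant times $\log^2 n$, the factor $m(1+\gamma+\eta)/p_{\min}$ in (1) becomes $O(m/\bar p+1/p_{\min})$. The gain can be of order $d/\log d$.
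2. *Stronger attackers (Section 6).* A randomized scheme with $O(\Psi+L\log n)$ bits detects an excess at an exit whatever happens at the other exits. The attack must be independent of the scheme's random seed.
3. *A lower bound (Section 7).* Every scheme in which each circuit adds a random group element to a shared sum needs $\Omega(\Psi)$ bits if all $\Delta_x\ge L^2$. Under the condition above alone, it needs $\Omega(\Psi/\log L)$ bits. This holds for each bandwidth distribution, even without privacy.

**Motivations.** Every middle relay stores and sends a report for every guard, so report size is the main overhead of monitoring. Sample size determines how long an attack runs unnoticed. Formula (2) gives the price in bits of watching each exit at a given sample size.

## 2 Background

### 2.1 Additive Secret Sharing

With additive secret sharing, the aggregator learns the sum of the relays' registers and nothing else. We model the protocol by that sum.

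**Definition 1 (Additive scheme).** *An additive scheme of* size $b$ *uses an abelian group $\mathbb G$ with $|\mathbb G|\le2^b$ and a public random seed. The $n$ circuits form $T=n/r$ batches of $r$ circuits. The same randomized map, which may depend on the seed, is applied independently to each batch, giving $Y_1,\dots,Y_T\in\mathbb G$. The aggregator sees the seed and $Y_1+\dots+Y_T+\zeta$. Given the seed, the noise $\zeta$ is independent of everything else. The scheme is* per-circuit *if $r=1$.*

The seed does not count toward the size. The binning scheme of [21] and both of our schemes are per-circuit, so a relay only keeps a blinded register. Taking $r>1$ models equally loaded relays that apply a nonlinear function to their data.

### 2.2 Differential Privacy

**Definition 2 (Privacy).** *A scheme is* private *if replacing at most $k$ circuits changes the probability of any event in the aggregator's view by a factor of at most $e^\epsilon$.*

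We use discrete Laplace noise $\zeta\sim\mathrm{DLap}(\sigma)$, with $P[\zeta=z]\propto e^{-|z|/\sigma}$ on $\mathbb Z$ [13]. It satisfies $\mathbb E\zeta^2\le2\sigma^2$ and $P[|\zeta|\ge z]\le2e^{-z/\sigma}$. It is infinitely divisible, so the relays can generate it in shares [14].

Suppose counter $i$ receives independent noise of scale $\sigma_i$, and every circuit contributes integers $c_i$ with

$$\sum_i|c_i|/\sigma_i\le\epsilon/(2k). \tag{3}$$

Replacing $k$ circuits then changes the probability of each outcome by a factor of at most $e^\epsilon$. Reducing the counters modulo any integers preserves this guarantee.

### 2.3 Related Work

#### 2.3.1 Private Measurement and Testing

The protocol of [21] builds on PrivEx [11] and PrivCount [15]. Without a limit on report size, Canonne et al. [8] characterize private testing of two simple hypotheses. Kotekal, Chhor and Gao [19] give local minimax rates for testing counts in sup norm without privacy or compression.

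#### 2.3.2 Sketches and Secure Aggregation

CountSketch [9] has private versions [20], and its size can be adapted to the tail of the data [22]. Chen et al. [10] and Gascón et al. [12] determine, up to logarithmic factors, the cost of approximate histograms and heavy hitters under secure aggregation. Their lower bounds use worst-case inputs and one accuracy target for all items. Ours holds for independent samples from any given distribution, with a separate target for each item.

Our algorithms combine known ideas: binning [21], hashing [9], modular wrap-around with randomized rounding [17], and decoding by averaged cosines [18]. We arrange them so that a counter needs only $O(\log\Delta_x)$ bits, and large attacks still cannot hide by wrapping it around.

#### 2.3.3 Streaming Lower Bounds

With equal bandwidths, PB detection is the *needle problem*. On large domains, Braverman et al. [5] show that streaming algorithms need $\Omega(n/\Delta^2)$ bits, and that $O(n/\Delta^2)$ bits suffice when $\Delta\le\sqrt{n/\log^3n}$. For additive schemes, our Theorem 7 gives $\Omega((n/\Delta^2)\log\Delta)$ when $\beta=1/20$ and $\Delta\ge9$. It therefore cannot follow from a bound for general streaming algorithms.

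Logarithmic factors arise from many scales in the coin problem [6] and in moment estimation [7]. We use the same broad idea, together with Hellinger arguments in the style of [2]. We also use the entropy increments of a random walk [16], whose link to one-step distances appears in [3].

## 3 Threat Model

As in the analysis of [21], we fix a guard and a known number $n$ of circuits through it. Their exits are drawn independently from a distribution $q$. Without an attack, $q$ equals the consensus distribution $p$. Middle relays follow the protocol.

We monitor a set $X$ of $d$ exits, each with $0<p_x\le1/2$. Each has a threshold $\Delta_x$ with $0<\Delta_x\le n-E_x$. In [21] the threshold is $\phi E_x+\lambda$. We assume $\beta\le1/20$ throughout. The letters $C$ and $c$ denote positive universal constants.

## 4 The Path Bias Attack

Suppose the guard keeps all circuits to its own exit $x$ and drops each other circuit with a fixed probability. The surviving circuits have exit distribution

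$$q=(1-\delta)p+\delta\mathbf 1_x$$

for some $\delta\in[0,1]$. Equivalently, each circuit is independently *diverted* to $x$ with probability $\delta$. The attacker's *gain* is $nq_x-E_x=n\delta(1-p_x)$.

**Definition 3 (Detection).** *A scheme* detects $\Delta$ *if the following hold for each $x\in X$. When $q=p$, it flags $x$ with probability at most $\beta$. Under every PB attack on $x$ with gain at least $\Delta_x$, it flags $x$ with probability at least $1-\beta$.*

Errors are per exit, as in [21]. Replacing $\beta$ by $\beta/d$ controls all exits at once.

## 5 PB Detection Scheme

**Overview.** A bin can hold any number of exits, as long as its sampling noise stays below their thresholds. Its expected count is public, so its counter only has to represent the deviation and can use a small modulus. An attack large enough to wrap the counter around is caught by coarser bins with larger moduli.

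Both of our algorithms assume that, for a sufficiently large universal constant $C_0$,

$$\Delta_x\ \ge\ C_0\left(\sqrt{E_xL}+L+kL/\epsilon\right)\qquad\text{for all }x\in X. \tag{4}$$

In this section $C_0=576$ is enough.

### 5.1 Basic Algorithm

For each power of two $D$, the exits with $D\le\Delta_x<2D$ form a *class*. A nonempty class has a *level* for each $t\ge0$ with $D_t:=D^{2^t}\le n$. At level $t$:

1. Pack the class greedily into bins $B$ with $E_B:=\sum_{x\in B}E_x\le U_t:=\min\{n/2,\ DD_t/(512L)\}$.
2. Count the circuits in each bin modulo $4D_t^2$, adding noise $\mathrm{DLap}\big(\sqrt{DD_t}/(16L)\big)$.
3. Raise an alarm for $B$ if the counter minus $E_B$ is at distance at least $D_t/4$ from every multiple of $4D_t^2$.

An exit is flagged if any bin containing it raises an alarm. Step 1 is possible because (4) and $p_x\le1/2$ give $E_x\le U_0$.

**Theorem 4.** *Under (4), the basic algorithm is private, detects $\Delta$, and has size at most $C(\Psi+\log^2n)$.*

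*Proof.* Fix a class and put $g_t=\sqrt{D_t/D}$. By (4), $D\ge288L$, and hence $g_t\ge2^t\ge t+1$.

*Privacy.* A circuit through $x$ adds one to one counter per level. The left side of (3) is
$$\sum_t\frac{16L}{Dg_t}\le\frac{64L}{\Delta_x}\le\frac{\epsilon}{2k}.$$

*Deviations.* Let $z\ge D_t/8$, and suppose the count of a level-$t$ bin has mean at most $E_B+4z$. By Bernstein's inequality (Lemma 10), it deviates from its mean by $z$ or more with probability at most $2\exp(-z^2/(2E_B+9z))$. Moreover,
$$\frac{z^2}{2E_B+9z}\ \ge\ \min\Big\{\frac{z^2}{4E_B},\frac z{18}\Big\}\ \ge\ 2Lg_t^2 .$$
The noise has magnitude at least $D_t/8$ with probability at most $2e^{-2Lg_t}$. These two bad events have total probability at most $4\beta^{2(t+1)}$.

*False positives.* Let $q=p$ and take $z=D_t/8$. A bin with no bad event raises no alarm. So $x$ is flagged with probability at most $\sum_{t\ge0}4\beta^{2(t+1)}\le\beta$.

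*False negatives.* An attack with gain at least $\Delta_x$ has $D\le n\delta\le n$. Choose the level with $D_t\le n\delta<D_t^2$. The bin $B$ containing $x$ has mean count $E_B+u$, where
$$u=n\delta(1-E_B/n)\in[D_t/2,\,D_t^2).$$
Take $z=u/4$. Except with probability $4\beta^2\le\beta$, the noisy count minus $E_B$ lies in $[u/2,3u/2]\subseteq[D_t/4,\,3D_t^2/2]$. This raises an alarm.

*Size.* Let $E\le n$ be the total expected count of the class. Two consecutive greedy bins together exceed $U_t$. Level $t$ therefore has at most $1+2E/U_t\le5+1024LE/(DD_t)$ counters, each of at most $3\log D_t$ bits. We have
$$\sum_t\log D_t\le2\log n,\qquad \sum_t\frac{\log D_t}{D_t}\le\frac{2\log D}{D}.$$
So the class uses $O(\log n+LE\log D/D^2)$ bits. Summing over at most $\log n$ classes gives the claim. □

The bins are deterministic, so the attacker may know them when choosing $x$ and $\delta$.

### 5.2 Analysis of the Sample Size

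Let $p_{\min}=\min_{x\in X}p_x$ and $\bar p=d/\sum_{x\in X}p_x^{-1}$. We take $\Delta_x=\phi E_x$. Detection then also holds for the thresholds $\phi E_x+\lambda$ with any $\lambda\ge0$.

**Theorem 5.** *Let $\Delta_x=\phi E_x$ and $b\ge C\log^2n$. The basic algorithm is private, detects $\Delta$, and has size at most $b$ whenever*

$$n\ \ge\ CL\left[\frac{d}{b\,\phi^2\bar p}\,\ln\!\Big(e+\frac{dL}{b\phi}\Big)+\frac1{\phi^2p_{\min}}+\frac{1+k/\epsilon}{\phi\,p_{\min}}\right]. \tag{5}$$

*If also $b\ge(d/m)\log n$, the first term in brackets may be replaced by $m/(\phi^2\bar p)$.*

The proof is in Appendix A.1.

**Comparison with (1).** The scheme of [21] has at least $d/m$ counters. We charge each only the $\log n$ bits needed to hold a count. Covering all exits requires (1) with $p_x=p_{\min}$. Since $\bar p\ge p_{\min}$, the last part of Theorem 5 never asks for more than a constant times this sample size.

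For a large gain, let $p_x$ be proportional to $x$ for $x=1,\dots,d$, and fix $\phi,\beta,\epsilon,k$. Then $p_{\min}=\Theta(d^{-2})$ and $\bar p=\Theta(1/(d\log d))$. With a suitable $b=\Theta(\log^2d)$, bound (5) gives $n=O(d^2)$. This order is necessary even with unlimited reports (Lemma 8). At the same size, [21] needs $m=\Omega(d/\log d)$, so (1) asks for $\Omega(d^3/\log d)$ circuits.

## 6 Enhanced Detection Algorithm

An attacker with exits in many bins can try to balance gains against losses within each bin. Also, an alarm does not say which member of the bin is responsible. Random weights and random bins address both problems.

### 6.1 Counting with Random Weights

Fix an integer $s\ge0$. For each $Q$ of the form $2^{2^j}$, the exits with $\sqrt Q<\Delta_x\le Q$ now form a class. For a nonempty class, put
$$V=\sum_{x\text{ in the class}}\frac{E_x}{\Delta_x^2},\qquad W=\lceil2\cdot10^5(V+s+1)\rceil,\qquad R=\lceil200\ln(2/\beta)\rceil .$$
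The class has $R$ independent rows, each with $W$ counters modulo $Q$. In each row:

1. The seed gives each exit $x$ a uniform counter and a uniform real weight $a_x\in[-K_x,K_x]$, where $K_x=\lceil4Q/\Delta_x\rceil$. All these choices are independent.
2. A circuit through $x$ adds $\lfloor a_x\rfloor$ or $\lceil a_x\rceil$ to that counter, chosen with fresh coins so that the mean is $a_x$.
3. Each counter receives noise $\mathrm{DLap}(Q/64)$.
4. The aggregator subtracts $\sum a_yE_y$ from each counter, summing over the exits $y$ assigned to it. It divides the result by $Q$ to obtain a phase $\Phi$ modulo one.

Exit $x$ is flagged if the average of $\cos2\pi\Phi$ over its $R$ counters is below $0.85$.

### 6.2 Analysis against a Strategic Attacker

**Theorem 6.** *Under (4), the enhanced algorithm is private and has size at most $C(\Psi+(s+1)L\log n)$. For every distribution $q$ chosen independently of the seed:*

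*(a) Each $x\in X$ with $n|q_x-p_x|\ge\Delta_x$ is flagged with probability at least $1-\beta$.*

*(b) Suppose $n|q_y-p_y|\le\min\{E_y,\sqrt{E_y}\}$ for all $y\in X$ outside a set $A$ with $|A|\le s$. Then each $x\in X\setminus A$ is flagged with probability at most $\beta$.*

The proof is in Appendix A.1.

With $s=0$, the scheme detects $\Delta$. Part (b) also allows identification. Run the scheme with $s=1$ and with $\beta/d$ in place of $\beta$, including in (4). Consider a PB attack on $x$ with gain at least $\Delta_x$ and $\delta^2\max_{y\in X}E_y\le1$. With probability at least $1-\beta$, the set of flagged exits is exactly $\{x\}$.

## 7 Lower Bounds

The next theorem allows any group, encoding and decision rule, and does not assume privacy.

**Theorem 7.** *Suppose an additive scheme of size $b$ and batch size $r$ detects $\Delta$. Then*

$$b\ \ge\ \frac L{3200}\sum_x\frac{E_x}{\Delta_x^2}\log\frac{\Delta_x}L ,$$

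*where the sum is over the $x\in X$ with $\Delta_x>L$ and $40(r-1)\Delta_x^2\le nL$.*

The last condition always holds for per-circuit schemes. For nonlinear relays, it holds once there are at least $40\Delta_x^2/L$ of them.

The proof, in Appendix A.1, views the running sum as a random walk on $\mathbb G$. If the final sum reveals an attack on $x$, then partial sums must be sensitive to a single circuit through $x$. This is so at every length from about $n/\Delta_x$ to about $n/L$ circuits. Such sensitivity forces the entropy of the walk to grow. The required growth adds up over exits and over lengths, and the total cannot exceed $b$ bits.

Condition (4) is also necessary. This is a standard two-point argument [1, 8], which we include with its constants.

**Lemma 8.** *Any test that detects $\Delta$, additive or not, has $\Delta_x\ge\frac12\sqrt{E_xL}$ for all $x\in X$. If its output is private and $\epsilon\le1$, then also $\Delta_x\ge kL/(6\epsilon)$.*

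**Corollary 9.** *(a) Assume (4). The least size $b^*$ of a private per-circuit scheme that detects $\Delta$ satisfies*
$$c\,\Psi/\log L\ \le\ b^*\ \le\ C(\Psi+\log^2n).$$
*If all $\Delta_x\ge L^2$, as happens when $L\le k/\epsilon$, then $b^*\ge c\,\Psi$.*

*(b) Let $\epsilon\le1$ and $L\le k/(6\epsilon)$. Suppose some private per-circuit scheme of size $b$ detects the thresholds $\phi E_x$ from $n_0$ circuits. Then the basic algorithm does so, for the same $\phi$, from $n\le Cn_0$ circuits with size at most $b+C\log^2n$.*

Both proofs are in Appendix A.1. For the values $k=6$ and $\epsilon=0.1$ used in [21], part (b) covers every $\beta\in[e^{-10},1/20]$.

## 8 Conclusion

For one-round per-circuit schemes, $\Psi$ describes the exchange between data and report size, within the factors given in Corollary 9. Two gaps remain: the additive $O(\log^2n)$ term, and a factor of up to $\log L$ when some thresholds are below $L^2$. We do not treat adaptation across epochs or dishonest middle relays. Our constants are large and we have run no simulations, so we make no claim of a numerical gain at the present size of Tor.

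## A Appendix

### A.1 Proofs of Theoretical Results

We use two known concentration inequalities.

**Lemma 10.** *(a) (Bernstein) If $N$ is binomial and $z>0$, then $P[|N-\mathbb EN|\ge z]\le2\exp(-z^2/(2\mathbb EN+z))$.*

*(b) (Bousquet [4]) Let $\xi_1,\dots,\xi_n$ be i.i.d. centered Euclidean vectors of norm at most $\theta$. Put $F=\|\sum_i\xi_i\|$ and $v=n\sup_{\|w\|=1}\mathbb E\langle w,\xi_1\rangle^2$. With probability at least $1-e^{-\tau}$,*
$$F\ \le\ \mathbb EF+\sqrt{2\tau(v+2\theta\,\mathbb EF)}+\theta\tau/3\ \le\ 2\,\mathbb EF+\sqrt{2\tau v}+2\theta\tau .$$

**Proof of Theorem 5:**

For large $C$, the last two terms of (5) imply (4). By Theorem 4, it remains to show that $\Psi/b$ tends to zero uniformly as $C$ grows.

Put $y=n\phi\bar p$ and $z=dL/(b\phi)$. The weights $w_x=\bar p/(dp_x)$ sum to one, and $\sum_xw_xp_x=\bar p$. By Jensen's inequality,
$$\frac\Psi b=\frac zy\sum_xw_x\log(n\phi p_x)\le\frac{z\log y}y .$$
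By (5), $y\ge y_0:=C(z\ln(e+z)+1)$, and $e\le y_0\le C(e+z)^2$. Since $(\ln y)/y$ decreases for $y\ge e$,
$$\frac{z\ln y}{y}\le\frac{z\ln y_0}{y_0}\le\frac{2+\ln C}{C}.$$

For the last statement, $\Delta_x\le n$ gives $\Psi\le Ld\log n/(n\phi^2\bar p)\le d\log n/(Cm)\le b/C$. □

For the enhanced algorithm, write $\mathbf e(t)=\exp(2\pi it)$. Every centered real random variable $U$ satisfies

$$|1-\mathbb E\,\mathbf e(U)|\le2\pi^2\,\mathbb EU^2. \tag{6}$$

Fix the number $N_y$ of circuits through exit $y$, and put $Z_y=N_y-E_y$. In one row, let $\xi$ be the total rounding error of these circuits. Exit $y$ contributes $(a_yZ_y+\xi)/Q$ to the phase of its counter. Define $f_y=\mathbb E\,\mathbf e((a_yZ_y+\xi)/Q)$.

**Lemma 11.** *We have $|1-f_y|\le180(Z_y^2+E_y)/\Delta_y^2$. If $|Z_y|\ge\Delta_y/2$, then $|f_y|\le3/4$.*

*Proof.* We drop the subscript $y$. Note that $Q\ge\Delta\ge16$ and $4Q/\Delta\le K\le5Q/\Delta$. The fractional part $u$ of $a$ is uniform, because $K$ is an integer. Given $a$, the error $\xi$ is centered with variance $Nu(1-u)$, whose mean is $N/6$. By (6),
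$$|1-f|\le\frac{2\pi^2(K^2Z^2/3+N/6)}{Q^2}\le\frac{165Z^2+3.3N}{\Delta^2}.$$
If $N>2E$, then $4Z^2>N^2\ge N$. Thus $N\le2E+4Z^2$ always, and the first claim follows.

Now let $|Z|\ge\Delta/2$. If $N\le Q^2/5$, applying (6) given $a$ yields
$$|f|\le|\mathbb E\,\mathbf e(aZ/Q)|+\frac{\pi^2N}{3Q^2}\le\frac Q{2\pi K|Z|}+\frac{\pi^2}{15}\le\frac1{4\pi}+\frac{\pi^2}{15}<\frac34 .$$

Suppose instead that $N>Q^2/5$. A single rounding error $\xi_1$ satisfies
$$\big|\mathbb E[\mathbf e(\xi_1/Q)\mid a]\big|^2=1-4u(1-u)\sin^2(\pi/Q)\le e^{-36u(1-u)/Q^2}.$$
The $N$ errors are independent given $a$. Using $e^{-t}\le1-t+t^2/2$ for $t\ge0$,
$$|f|\le\mathbb E\,e^{-3.6u(1-u)}\le1-\frac{3.6}{6}+\frac{3.6^2}{60}<\frac34.\qquad\square$$

**Proof of Theorem 6:**

*Privacy and size.* Fix the seed and the rounding coins. A circuit through $x$ changes $R=O(L)$ counters by at most $5Q/\Delta_x$ each. The left side of (3) is at most $320R/\Delta_x$, which is at most $\epsilon/(2k)$ for large $C_0$. Averaging over the coins preserves privacy.

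A class uses $RW\log Q=O(L(V+s+1)\log Q)$ bits, and $\log Q\le2\log\Delta_x$ for each of its members. The values of $\log Q$ are distinct powers of two, each at most $2\log n$. They sum to at most $4\log n$, which gives the size bound.

*The mean score.* Condition on all counts $N_y$. These are independent of the seed, so the rows remain i.i.d. Put $f_0=\mathbb E\,\mathbf e(\zeta/Q)$. By (6), $|1-f_0|\le4\pi^2/64^2<0.01$. The phase of the counter of $x$ satisfies

$$\mathbb E\,\mathbf e(\Phi)=f_0\,f_x\prod_{y\ne x}\Big(1-\frac{1-f_y}W\Big), \tag{7}$$

where $y$ runs over the class of $x$. Every factor has modulus at most one. By Hoeffding's inequality, the average cosine exceeds its mean by $0.1$ or more with probability at most $e^{-R/200}\le\beta/2$. The same bound holds in the other direction.

*Part (a).* Put $u=n|q_x-p_x|\ge\Delta_x$. By Lemma 10(a) and (4),
$$P[|N_x-nq_x|\ge u/2]\le2\exp\big(-u^2/(8E_x+10u)\big)\le\beta/2.$$
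Outside this event, $|Z_x|\ge\Delta_x/2$. Lemma 11 and (7) then bound the mean cosine by $0.75$, so $x$ is flagged except with a further probability $\beta/2$.

*Part (b).* Let $Y$ be the class of $x$ with $A$ removed. For $y\in Y$ we have $nq_y\le2E_y$. Apply Lemma 10(b) to the vectors with coordinates
$$\big(\mathbf 1[\text{circuit }i\text{ uses }y]-q_y\big)/\Delta_y,\qquad y\in Y.$$
Here $\mathbb EF\le\sqrt{2V}$, $\theta\le2/(C_0L)$, and $v\le\max_{y\in Y}nq_y/\Delta_y^2\le2/(C_0^2L)$. Taking $\tau=\ln(4/\beta)\le2L$ gives $F\le2\sqrt{2V}+1$, except with probability $\beta/4$.

The vector with coordinates $(nq_y-E_y)/\Delta_y$, $y\in Y$, has norm at most $\sqrt V$. Hence
$$\sum_{y\in Y}Z_y^2/\Delta_y^2\le(4\sqrt V+1)^2\le17(V+1).$$
Lemma 11, together with $|1-f_y|\le2$ on $A$, gives
$$\frac1W\sum_y|1-f_y|\le\frac{2s+3240(V+1)}W\le0.02 .$$

For large $C_0$, (4) gives $\sqrt{E_x}\le\Delta_x/400$. Lemma 10(a) gives $|N_x-nq_x|\le\Delta_x/400$, except with probability $\beta/4$. Then $|Z_x|\le\Delta_x/200$, and $|1-f_x|\le0.02$ by Lemma 11.

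Complex numbers of modulus at most one satisfy $|1-\prod z_i|\le\sum|1-z_i|$. By (7), the mean cosine is therefore at least $0.95$. The probability of flagging $x$ is at most $\beta/4+\beta/4+\beta/2$. □

For the lower bound, let $\mathrm{BC}(P,P')=\sum_g\sqrt{P(g)P'(g)}$, and let $h=\sqrt{1-\mathrm{BC}}$ be the Hellinger distance. We use these standard facts:

- $h$ is a metric, and $h^2$ is jointly convex.
- $\mathrm{BC}$ is multiplicative over product distributions. It cannot decrease when the same random map is applied to both arguments.
- $\mathrm{KL}\ge-2\ln\mathrm{BC}\ge2h^2$.
- If a test between $P$ and $P'$ has errors $\alpha$ and $\alpha'$, then $\mathrm{BC}(P,P')\le\sqrt\alpha+\sqrt{\alpha'}$.

Products and powers of distributions on $\mathbb G$ denote convolutions. Fix the seed. Let $\mu$ be the law of an encoded batch under $p$. Let $\kappa_{x,i}$ be that law given that the $i$th circuit of the batch uses $x$, and put $\kappa_x=\frac1r\sum_i\kappa_{x,i}$.

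**Lemma 12.** $\displaystyle 2r\sum_{x\in X}p_x\sum_{u=1}^Th^2(\mu^u,\mu^{u-1}\kappa_x)\le\ln|\mathbb G|.$

*Proof.* Let $S_u=Y_1+\dots+Y_u$ under $p$, and let $\mathbf x_1,\dots,\mathbf x_r$ be the exits in batch $u$. Translation in $\mathbb G$ is a bijection, so $H(S_u\mid Y_u)=H(S_{u-1})$. Data processing and the independence of the $\mathbf x_i$ give
$$H(S_u)-H(S_{u-1})=I(S_u;Y_u)\ge I(S_u;\mathbf x_1,\dots,\mathbf x_r)\ge\sum_iI(S_u;\mathbf x_i).$$
The last sum equals $\sum_i\sum_xp_x\,\mathrm{KL}(\mu^{u-1}\kappa_{x,i}\,\|\,\mu^u)$. By $\mathrm{KL}\ge2h^2$ and convexity, it is at least $2r\sum_{x\in X}p_xh^2(\mu^u,\mu^{u-1}\kappa_x)$. Sum over $u$, and use $H(S_0)=0$ and $H(S_T)\le\ln|\mathbb G|$. □

**Lemma 13.** *Let $\mu,\kappa$ be distributions on $\mathbb G$, and let $\nu=(1-\rho)\mu+\rho\kappa$ with $0<\rho\le1$. If $\mathrm{BC}(\mu^T,\nu^T)\le e^{-\ell}$ with $\ell\ge1/2$, then*
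$$\sum_{u=1}^Th^2(\mu^u,\mu^{u-1}\kappa)\ \ge\ \frac\ell{32\,T\rho^2}\,\ln\frac{T\rho}{4\ell}.$$

*Proof.* We may assume $T\rho>4\ell$. Put $h_u=h(\mu^u,\mu^{u-1}\kappa)$ and $\bar h_t=\frac1t\sum_{u\le t}h_u$. Convolution cannot increase $h$, so both sequences are nonincreasing.

Replace factors $\mu$ by $\kappa$ one at a time. For $0\le j\le t$, the triangle inequality gives
$$h(\mu^t,\mu^{t-j}\kappa^j)\le\sum_{i=0}^{j-1}h(\mu^{t-i}\kappa^i,\mu^{t-i-1}\kappa^{i+1})\le\sum_{i=0}^{j-1}h_{t-i}\le j\,\bar h_t .$$
Since $\mathbb G$ is abelian, $\nu^t$ is the mixture of $\mu^{t-J}\kappa^J$ with $J\sim\mathrm{Bin}(t,\rho)$. By convexity,

$$h^2(\mu^t,\nu^t)\le\mathbb E[J^2]\,\bar h_t^2\le2t^2\rho^2\,\bar h_t^2\qquad\text{for }t\ge1/\rho. \tag{8}$$

We claim that every integer $t\in[1/\rho,\,T/(2\ell)]$ satisfies

$$\bar h_t^2\ \ge\ \frac\ell{8\,T\rho^2\,t}. \tag{9}$$

Suppose (9) fails. Since $t\le T$, we can write $T=\sum_it_i$ with integers $t\le t_i<2t$. By (8) and monotonicity,
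$$h^2(\mu^{t_i},\nu^{t_i})\le4t\,t_i\,\rho^2\bar h_t^2<\frac{\ell t_i}{2T}\le\frac12 .$$
The total sum is a function of the independent block sums. Using $1-z\ge e^{-2z}$ on $[0,1/2]$, we get
$$\mathrm{BC}(\mu^T,\nu^T)\ge\prod_i\mathrm{BC}(\mu^{t_i},\nu^{t_i})>\prod_ie^{-\ell t_i/T}=e^{-\ell}.$$
This contradiction proves (9).

The sum of $1/t$ over the stated range is at least
$$\ln\frac{\lfloor T/(2\ell)\rfloor+1}{\lceil1/\rho\rceil}\ge\ln\frac{T\rho}{4\ell}.$$
Now sum (9) over that range and apply Hardy's inequality, $\sum_{t\le T}\bar h_t^2\le4\sum_{u\le T}h_u^2$. □

**Proof of Theorem 7:**

Fix an exit $x$ in the sum, and consider the attack with gain exactly $\Delta_x$. It has $\Delta_x/n\le\delta\le2\Delta_x/n$. The hypotheses give $n(r-1)\delta^2\le L/10$ and $n\delta\ge L$. Hence $(r-1)\delta\le1/10$.

Let $\mathcal E$ be the event that no batch contains two or more diverted circuits. It is independent of the seed, and
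$$P[\mathcal E]\ge\Big(1-\tbinom r2\delta^2\Big)^T\ge e^{-n(r-1)\delta^2}\ge\beta^{1/10}.$$
Given $\mathcal E$, the scheme therefore misses the attack with probability at most $\beta^{9/10}$. Given $\mathcal E$ and the seed, the encoded batches are i.i.d. with law
$$\nu=(1-\rho)\mu+\rho\kappa_x,\qquad\rho=\frac{r\delta}{1+(r-1)\delta}\in\Big[\frac{r\delta}{1.1},\ r\delta\Big].$$

For each seed, adding the noise and deciding whether to flag $x$ is a test between $\mu^T$ and $\nu^T$. Averaging over seeds with Jensen's inequality gives
$$\mathbb E\,\mathrm{BC}(\mu^T,\nu^T)\le\beta^{1/2}+\beta^{9/20}.$$
By Markov's inequality and $\beta\le1/20$,
$$P\big[\mathrm{BC}(\mu^T,\nu^T)>\beta^{1/5}\big]\le\beta^{3/10}+\beta^{1/4}<0.9 .$$

So with probability at least $1/10$ over the seed, Lemma 13 applies with $\ell=L/5\ge1/2$. We have $T\rho^2\le4r\Delta_x^2/n$ and $T\rho/(4\ell)\ge\Delta_x/L$. Therefore
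$$\mathbb E\sum_{u=1}^Th^2(\mu^u,\mu^{u-1}\kappa_x)\ \ge\ \frac{nL}{6400\,r\,\Delta_x^2}\,\ln\frac{\Delta_x}L .$$
Multiply by $2rp_x$ and sum over $x$. Lemma 12 holds for every seed, so the resulting left side is at most $b\ln2$. □

**Proof of Lemma 8:**

Let $q$ be the attack on $x$ with gain exactly $\Delta_x$. Detection gives $\mathrm{BC}(p,q)^n\le2\sqrt\beta$. Since $\mathrm{KL}\le\chi^2$,
$$\frac L2\le\ln\frac1{4\beta}\le n\,\chi^2(q\,\|\,p)=\frac{\Delta_x^2}{E_x(1-p_x)}\le\frac{2\Delta_x^2}{E_x}.$$

For the second claim, obtain the attacked dataset from an honest one by diverting circuits. The expected number of changed circuits is $\Delta_x$. So at most $2\Delta_x$ circuits change, with probability at least $1/2$. On that event, apply privacy at most $\lceil2\Delta_x/k\rceil$ times. Comparing the probabilities of flagging $x$ gives
$$\beta\ge e^{-\epsilon(2\Delta_x/k+1)}(1/2-\beta).$$
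Hence $2\epsilon\Delta_x/k\ge L+\ln0.45-1\ge L/3$. □

**Proof of Corollary 9:**

(a) The upper bound is Theorem 4. By (4), $\Delta_x\ge2L$, so $\log\Delta_x\le(1+\log L)\log(\Delta_x/L)$. If $\Delta_x\ge L^2$, then $\log\Delta_x\le2\log(\Delta_x/L)$. Both lower bounds follow from Theorem 7 with $r=1$.

(b) Let $E_x$ and $\Delta_x$ refer to sample size $n_0$. Lemma 8 gives $\Delta_x\ge\frac12\sqrt{E_xL}$ and $\Delta_x\ge kL/(6\epsilon)\ge L^2$. Passing to $n=C_1n_0$ multiplies both $E_x$ and $\Delta_x$ by $C_1$. So (4) holds at $n$ when the integer constant $C_1$ is large.

Also $\log(C_1\Delta_x)\le(2+\log C_1)\log(\Delta_x/L)$. By Theorem 7, the value of $\Psi$ at $n$ is at most $3200(2+\log C_1)\,b/C_1$. For large $C_1$, Theorem 4 gives size at most $b+C\log^2n$. □
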